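# Stochastic Collapse Without a Server: How the Communication Network Decides Which Subnetworks Decentralized SGD Keeps

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen, Kunin, Yamamura and Ganguli showed that gradient noise can hold SGD on a sparse or low-rank subnetwork even when that subnetwork is a saddle of the loss. We find the analog of their collapse condition for decentralized SGD, in which $N$ workers draw independent minibatches and average only with their neighbors. Their high-dimensional condition certifies no saddle in this setting, even for two workers. We show that the right condition is electrical. A convex program connects workers to ground until no effective resistance exceeds a cap set by the noise. On every weighted network, the lowest eigenvalue of the grounded Laplacian gives the collapse threshold, up to absolute constants and a factor $\log N$ in the noise level. This factor is optimal. Second-moment analysis, by contrast, can overestimate the threshold by a factor of order $N$. On vertex-transitive networks we also find the exact effective batch size in the large-network limit, and it undergoes a phase transition. Finally, we show that the threshold determines which singular modes a decentralized linear student keeps.

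## 1 Introduction

The symmetries of a neural network create sets of parameters that SGD cannot leave, such as those where a neuron or a singular value vanishes. Chen et al. [1] showed that gradient noise can make these sets attractive, an effect they called *stochastic collapse*. Suppose that in one transverse coordinate $\theta$ the loss has curvature $-s$ and the noise has variance $b\theta^2$ per unit time. Then the set attracts if $s<b/2$, and does not if $s>b/2$. The noise level $b$ is proportional to the learning rate divided by the batch size.

If a server averages the gradients of $N$ workers, the threshold falls to $b/(2N)$. Without a server, the workers hold different parameters, and those farthest from the invariant set produce the most noise. The threshold then lies between $b/(2N)$ and $b/2$, at a point determined by the communication network. We locate it. Our contributions are:

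1. We express the threshold as a Lyapunov exponent and explain why the argument of [1] cannot reach it (Sec. 3).
2. We prove a two-sided estimate of the threshold on **every** network, in terms of effective resistances. Its logarithmic gap is optimal (Sec. 4).
3. On vertex-transitive networks, we prove that $N$ workers act like $N(1-bR)_+$ centrally averaged workers, with an explicit error. Here $R$ is a quarter of the mean effective resistance (Sec. 5).
4. We identify the modes that survive in the decentralized teacher-student model (Sec. 6).

As in [1], the theorems concern the diffusion model of SGD.

## 2 Related Work

**Stochastic collapse.** Ziyin et al. [2] study attraction to noise-free saddles through Lyapunov exponents. Later work treats deep linear networks [3] and nested symmetries [4]. These papers consider a single copy of the model.

**Topology in decentralized learning.** Convergence bounds for decentralized SGD usually involve the spectral gap [5]. Vogels et al. [6] replace it by an effective number of neighbors, derived from a second-moment analysis of a quadratic model with multiplicative noise. Recent refinements use the full spectrum [7] or the stationary law of the iterates [8]. Zhu et al. [9] relate disagreement between workers to sharpness-aware regularization. Attraction to a saddle is a property of typical trajectories, which these analyses do not determine.

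**Directed polymers.** Our linearized equation is the parabolic Anderson model [10], a continuous-time directed polymer. It also describes wealth exchange [11] and dispersing populations [12, 13]. The existence of its Lyapunov exponent and the exponent's role in extinction are known [12, 13]. Proposition 3.1 and the dichotomy in Theorem 6.1 adapt those results.

The difficulty is to estimate the exponent. Sharp estimates exist for polymers on $\mathbb Z$ and $\mathbb Z^2$ [14–16], and on those lattices they are stronger than our general bound. The closest work on general graphs is by Cosco, Seroussi and Zeitouni [17] and by Kajino, Konishi and Nakashima [18]. The former give bounds under heat-kernel and volume assumptions, together with graphs on which the second moment predicts the wrong phase. The latter prove two-sided bounds on strongly recurrent graphs. To our knowledge, Theorem 4.1 is the first estimate that is tight up to a logarithm without any geometric assumption.

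**Borrowed tools.** We use a Gaussian convexity theorem of W.-K. Chen [19] and Maz'ya's level-set truncation [20]. Concave functions of the partition function are standard in polymer theory [14], and Carmona and Hu [21] applied Itô's formula to functions of the endpoint distribution built from a Green's function. Our convex program resembles log-determinant relaxations for graphical models [22]. Hypercontractivity, and a variance factor analogous to $(1-bR)^{-1}$, appear in the subcritical two-dimensional theory [23].

## 3 Invariant Sets and Attractivity in Decentralized SGD

A *network* is a set $V$ of $N\ge2$ workers with rates $a_{xy}=a_{yx}\ge0$ whose positive entries form a connected graph. Its Laplacian is $(\Delta f)_x=\sum_y a_{xy}(f_x-f_y)$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$. The network is *vertex-transitive* if the permutations preserving the rates act transitively on $V$.

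Each worker draws its own minibatch $\mathcal B_x$ of size $\beta$ from a common dataset and updates

$$\theta_x\leftarrow\theta_x-\frac\eta\beta\sum_{i\in\mathcal B_x}\nabla\ell_i(\theta_x)-\eta(\Delta\theta)_x .$$

If $A$ is an affine invariant set of SGD, then $A^V$ is invariant under this update, because gradients and differences between workers are both tangent to $A$.

We consider one coordinate per worker and $A=\{0\}$, as in [1, Theorem 4.1]. The diffusion model is the Itô equation

$$d\theta_x=-\big[\mathcal L'(\theta_x)+(\Delta\theta)_x\big]dt+g(\theta_x)\,dB_x, \tag{1}$$

where the $B_x$ are independent Brownian motions and $g^2$ is $\eta/\beta$ times the variance of a sample gradient. We assume that $\mathcal L'$ and $g$ are Lipschitz, vanish at $0$ and are differentiable there. Put

$$s=-\mathcal L''(0),\qquad b=g'(0)^2>0 .$$

**Definition 3.1 (Stochastic attractivity [1]).** The origin is *stochastically attractive* if, for every $\epsilon>0$, $\mathbb P[\sup_t\|\theta(t)\|\ge\epsilon]\to0$ as $\theta(0)\to0$.

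Linearizing (1) and removing the factor $e^{st}$ gives

$$du_x=-(\Delta u)_x\,dt+\sqrt b\,u_x\,dB_x . \tag{2}$$

For every nonzero $u(0)\ge0$, the limit $\Gamma(b)=-\lim_{t\to\infty}t^{-1}\log\|u(t)\|_1$ exists almost surely and is the same constant. It lies in $[b/(2N),\,b/2]$ (App. A).

**Proposition 3.1 (Collapse threshold).** *The origin is stochastically attractive for (1) if $s<\Gamma(b)$, and is not if $s>\Gamma(b)$.*

**Where the single-worker argument fails.** The high-dimensional condition of [1, Theorem 4.2] makes a power of the Euclidean distance a supermartingale. For (1), it requires

$$s<\langle n,\Delta n\rangle-\frac b2+b\sum_x n_x^4\qquad\text{for every unit vector }n .$$

For constant $n$, the right side is $b(1/N-1/2)\le0$. The condition therefore never holds when $s>0$, although $\Gamma(b)$ is always positive. When the workers agree, noise first drives them apart, and the net attraction appears only after averaging over the law of their disagreement.

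## 4 Effective Resistance Sets the Collapse Threshold on Every Network

View each rate $a_{xy}$ as a conductance, and connect worker $x$ to ground with conductance $U_x\ge0$. We write $U$ for both the vector and the diagonal matrix. If $U\neq0$, then $\Delta+U$ is positive definite, and $(\Delta+U)^{-1}_{xx}$ is the effective resistance from $x$ to ground.

**Definition 4.1 (Grounding).** For $r>0$, the *grounding at resistance $r$* is

$$U^{(r)}=\operatorname*{arg\,min}_{U\ge0}\Big\{r\sum_xU_x-\log\det(\Delta+U)\Big\}.$$

We set $\gamma(r)=\lambda_{\min}(\Delta+U^{(r)})$.

The objective is strictly convex and diverges at $0$ and at infinity, so the minimizer exists and is unique. Its optimality conditions are

$$(\Delta+U^{(r)})^{-1}_{xx}\le r\quad\text{for all }x,\qquad\text{with equality when }U^{(r)}_x>0 . \tag{3}$$

Thus a worker is grounded only if its resistance is at the cap.

**Theorem 4.1 (Collapse condition on an arbitrary network).** *For every network and every $b>0$,*

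$$\frac1{100}\,\gamma\Big(\frac{2000\log N}{b}\Big)\;\le\;\Gamma(b)\;\le\;2\,\gamma\Big(\frac2b\Big).$$

*Hence the origin is attractive if $s$ is below the left side, and is not if $s$ is above the right side. On vertex-transitive networks, $\Gamma(b)\le\gamma(2/b)$.*

For a single worker the definition gives $\gamma(2/b)=b/2$, the threshold of [1].

The proof is in App. B. For the upper bound, we remove mass from (2) at rate $U_x$. Condition (3) then keeps the second moment bounded, while the first moment decays at rate $\gamma$. For the lower bound, we replace Euclidean distance by a concave function that measures the entropy of $u$ at all smoothing scales. Its weights are fitted to the stationary law of the disagreement by a fixed-point argument. Averaging can produce only $O(\log N)$ entropy across these scales, whereas noise removes an amount of order $br$ around the grounded workers.

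**Proposition 4.1 (The logarithm is necessary).** *On the complete graph with rates $1/N$, we have $\Gamma(\tfrac12\log N)\le1$ and $\gamma(r)\ge1/r-1$. So the lower bound in Theorem 4.1 fails if $2000\log N$ is replaced by any $o(\log N)$ quantity, whatever positive constant replaces $1/100$.*

**Symmetric networks.** On a vertex-transitive network the grounding is constant, by uniqueness. Then $\gamma(r)$ is the solution of

$$\frac1N\sum_{i=1}^N\frac1{\gamma+\lambda_i}=r . \tag{4}$$

On a ring with unit rates, the left side has order $1/(N\gamma)+\gamma^{-1/2}$ for $\gamma\le1$. For $b\le1$ this gives

$$\frac bN+\frac{b^2}{\log^2N}\;\lesssim\;\Gamma(b)\;\lesssim\;\frac bN+b^2 .$$

Up to logarithms, adding workers beyond $1/b$ no longer weakens collapse.

**An irregular example.** Take a clique of $N/2$ workers and attach one leaf to each, with all rates equal to $1$. In App. C we show that

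$$\tfrac1{300}\le\Gamma(b)\le2\qquad\text{whenever}\quad 4000\log N\le b\le N/3 . \tag{5}$$

The noise can grow by a factor of order $N/\log N$ while the threshold stays of constant order. By contrast, the second moment at a leaf grows at rate at least $b-2$, and formula (4) with $r=2/b$ would predict a threshold of at least $b/4-1$. At $b=N/3$, both are too large by a factor of order $N$. The grounding gives the right answer because it grounds only the leaves.

## 5 A Phase Transition in the Effective Batch Size

Define $N_{\rm eff}=b/(2\Gamma(b))\in[1,N]$. A server with total batch size $\beta N_{\rm eff}$ has the same collapse threshold as the network. Let

$$R=\frac1{2N}\sum_{i\ge2}\frac1{\lambda_i},$$

which is a quarter of the mean effective resistance between two independent uniform workers.

**Theorem 5.1 (Effective batch size).** *On every vertex-transitive network with $N\lambda_2>b$,*

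$$(1-bR)_+\;\le\;\frac{N_{\rm eff}}N\;\le\;(1-bR)_++\frac{160}{\log(N\lambda_2/b)} .$$

The proof is in App. D. Along any sequence with $N\lambda_2/b\to\infty$, there is a transition at $bR=1$. If $bR$ has a limit below $1$, then

$$\Gamma(b)=(1+o(1))\,\frac{b}{2N(1-bR)} .$$

If $bR\ge1$, then $N_{\rm eff}=o(N)$, and the threshold exceeds that of centralized training by an unbounded factor.

On the complete graph with rates $1/N$, the transition is at $b=2$. On the square two-dimensional torus with unit rates, $R\sim(\log N)/(8\pi)$, so it is at $b\sim8\pi/\log N$. The spectral gap of that torus has order $1/N$, far below the critical noise level.

## 6 How the Network Selects the Rank of the Student

Let each worker train the two-layer linear student of [1, Sec. 6] under assumptions A1–A4 of that paper: whitened inputs, label noise aligned with the singular vectors of the data, and a spectral, balanced initialization. The workers share an initialization, draw independent label noise, and average both weight matrices.

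Averaging preserves the common singular vectors, so the modes still decouple. For a mode with data singular value $s$, worker $x$ has singular value $w_x^2$, where

$$dw_x=\big[w_x(s-w_x^2)-(\Delta w)_x\big]dt+\sqrt b\,w_x\,dB_x . \tag{6}$$

Here $b=\eta\zeta^2$, and $\zeta^2$ is the variance of the label noise.

**Theorem 6.1 (Decentralized student dynamics).** *On every network, and from every positive initialization, the following hold almost surely. If $s<\Gamma(b)$, then $w(t)\to0$ exponentially fast. For every $s$,*

$$\limsup_{T\to\infty}\frac1T\int_0^T\min_xw_x^2\,dt\;\le\;(s-\Gamma(b))_+\;\le\;\liminf_{T\to\infty}\frac1T\int_0^T\max_xw_x^2\,dt .$$

The proof is in App. E. Modes below $\Gamma(b)$ vanish at every worker, and modes above it persist. If $\Gamma(b)$ separates the singular values due to the teacher from those due to noise in the data, the student keeps exactly the former. Theorems 4.1 and 5.1 locate this cutoff from the network and the noise level.

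## 7 Conclusion

For one worker, stochastic collapse is decided by comparing curvature with noise. For many workers, the comparison passes through the effective resistances of the network. A convex program gives the threshold on every network up to an optimal logarithm in the noise. On symmetric networks, the mean resistance gives the limiting effective batch size exactly.

**Limitations and future directions.** We treat a diffusion with one transverse coordinate per worker, or several decoupled modes. Noncommuting sample Hessians, heterogeneous data, time-varying networks and finite step sizes remain open, as does attractivity at $s=\Gamma(b)$. The constants are not optimized, and we report no experiments.

## A The Lyapunov Exponent and Stochastic Attractivity

### A.1 Basic properties

Let $\Phi_t$ be the fundamental matrix of (2), and let $\Phi^U_t$ be the one obtained with $\Delta+U$ in place of $\Delta$. Let $X$ be the random walk with rates $a_{xy}$. The Feynman–Kac formula reads

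$$\Phi^U_t(y,x)=\mathbf E_x\Big[\mathbf 1_{\{X_t=y\}}\,e^{-\int_0^tU_{X_\tau}d\tau}\;e^{\sqrt b\int_0^tdB_{X_\tau}(\tau)-bt/2}\Big]. \tag{7}$$

For $t>0$ the entries are positive. By Jensen's inequality they have moments of all positive and negative orders.

Write $|\Phi|$ for the sum of the entries, $\Sigma$ for the probability simplex on $V$, and $p(t)=u(t)/\|u(t)\|_1$. The process $p(t)$ is Feller on the compact set $\Sigma$, so it has a stationary law $\pi$. The generator of (2) is

$$\mathcal AF=-\langle\Delta u,\nabla F\rangle+\frac b2\sum_xu_x^2\,\partial_x^2F .$$

**Lemma A.1.** *There is a constant $\Gamma$ such that $t^{-1}\log\|\Phi_tp\|_1\to-\Gamma$ almost surely for each $p\in\Sigma$. The expectations converge uniformly in $p$. If $F$ is homogeneous of degree one, and positive and $C^2$ near $\Sigma$, then*

$$\Gamma=-\mathbb E_\pi[\mathcal A\log F]\;\ge\;-\mathbb E_\pi[\mathcal AF/F]. \tag{8}$$

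*In particular, $\Gamma=\frac b2\,\mathbb E_\pi\|p\|_2^2\in[b/(2N),b/2]$.*

*Proof.* Itô's formula gives

$$d\log\|u\|_1=\sqrt b\,\langle p,dB\rangle-\tfrac b2\|p\|_2^2\,dt, \tag{9}$$

which has bounded coefficients. Since $|\cdot|$ is submultiplicative, Kingman's theorem gives a deterministic limit $-\Gamma$ for $t^{-1}\log|\Phi_t|$ along integers. By (9), the limit also holds along real times. The bounds

$$\min_y(\Phi_1p)_y\,|\Phi_t\Phi_1^{-1}|\le\|\Phi_tp\|_1\le|\Phi_t|$$

give the same limit for each $p$.

By (9), $t^{-1}\log\|\Phi_tp\|_1$ is bounded in $L^2$ for $t\ge1$, so the expectations converge. The function $p\mapsto\mathbb E\log\|\Phi_tp\|_1$ is concave. It therefore lies between its minimum over the vertices of $\Sigma$ and $\mathbb E\log|\Phi_t|$, which gives uniformity.

Finally, start (2) from $\pi$. The function $\mathcal A\log F$ is bounded and depends only on $p$, so

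$$\mathbb E\log F(u(t))-\mathbb E\log F(u(0))=t\,\mathbb E_\pi[\mathcal A\log F].$$

Since $F(u)$ is comparable to $\|u\|_1$, dividing by $t$ and letting $t\to\infty$ proves the equality in (8). The inequality follows from $\mathcal A\log F\le\mathcal AF/F$. For the last claim, take $F(u)=\sum_xu_x$. ∎

### A.2 Proof of Proposition 3.1

Replacing $B$ by $-B$ if necessary, assume $g'(0)=\sqrt b$. Write $\theta(0)=hp$ with $\|p\|_1=1$. The coefficients of the equation for $\theta/h$ are uniformly Lipschitz and converge locally uniformly to their linearizations as $h\to0$. Grönwall's inequality and dominated convergence give, for fixed $T$,

$$\sup_{\|p\|_1=1}\mathbb E\big\|\theta(T)/h-e^{sT}\Phi_Tp\big\|_1^2\to0,\qquad \mathbb E\sup_{t\le T}\|\theta(t)\|_1^2\le C_Th^2 . \tag{10}$$

**The case $s<\Gamma$.** Choose $T$ with $\mathbb E\log(e^{sT}|\Phi_T|)<0$, and then $q\in(0,1)$ with $\mathbb E(e^{sT}|\Phi_T|)^q<1$. By (10), there are $h_0>0$ and $\kappa<1$ such that

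$$\mathbb E\|\theta(T)\|_1^q\le\kappa\|\theta(0)\|_1^q\qquad\text{whenever }\|\theta(0)\|_1\le h_0 .$$

Fix $\epsilon\le h_0$, and let $E_j$ be the event that $\|\theta\|_1<\epsilon$ on $[0,jT]$. The Markov property gives $\mathbb E[\|\theta(jT)\|_1^q;E_j]\le\kappa^jh^q$. By the second bound in (10), the probability of ever reaching $\epsilon$ is at most $C\sum_j\kappa^j(h/\epsilon)^q$. This tends to $0$ with $h$.

**The case $s>\Gamma$.** Start from a positive vector. The ratios $\mathcal L'(\theta_x)/\theta_x$ and $g(\theta_x)/\theta_x$ are bounded. Dividing each coordinate by the stochastic exponential of its noise gives a linear ODE with nonnegative off-diagonal coefficients, so $\theta$ stays positive. Hence $Y_t=\log\|\theta(t)\|_1$ has bounded drift and diffusion coefficients.

Choose $T$ with $\mathbb E\log(e^{sT}\|\Phi_Tp\|_1)\ge2$ for all $p\in\Sigma$. By (10) and uniform integrability, there is $h_0>0$ such that $\mathbb E[Y_T-Y_0]\ge1$ whenever $h\le h_0$. Let $\nu$ be the first $j$ with $\|\theta(jT)\|_1>h_0$. Apply optional stopping, and bound the last increment by the square root of the sum of the squared increments:

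$$\mathbb E[\nu\wedge n]\le\log(h_0/h)+C\,\mathbb E[\nu\wedge n]^{1/2}.$$

Thus $\nu<\infty$ almost surely, however small $h$ is. ∎

## B Proof of Theorem 4.1

Throughout this appendix, $U=U^{(r)}$, $H=\Delta+U$, $G=H^{-1}$, $P_t=e^{-tH}$ and $\gamma=\gamma(r)$. The entries of $G$ are positive, and those of $P_t$ lie in $[0,1]$.

### B.1 The upper bound

We use [19, Theorem 1]. Let $\xi$ be a standard Gaussian vector, and let $J$ be convex with $\mathbb Ee^{qJ(\xi)}<\infty$ for all $q>0$. Then $q\mapsto q^{-1}\log\mathbb Ee^{qJ(\xi)}$, extended by $\mathbb EJ(\xi)$ at $0$, is convex. Evaluating at $q=0,1,2$ gives, for $Z=e^{J(\xi)}$,

$$\mathbb E\log Z\ge2\log\mathbb EZ-\tfrac12\log\mathbb EZ^2 . \tag{11}$$

This also holds for $Z=|\Phi^U_t|$. To see this, expand the noise in an orthonormal basis and let $Z_n=\mathbb E[Z\mid\xi_1,\dots,\xi_n]$. By (7), $Z_n$ is a mixture of exponentials of affine functions with bounded slopes, so $\log Z_n$ is convex and Lipschitz. We have $Z_n\to Z$ in $L^2$. The bounds $\mathbb E[\log Z\mid\xi_1,\dots,\xi_n]\le\log Z_n\le Z_n$ give uniform integrability, so (11) passes to the limit.

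Now take $r=2/b$. The lowest eigenvector of $H$ is positive, so $\mathbb EZ=\langle\mathbf 1,P_t\mathbf 1\rangle\ge e^{-\gamma t}$.

Let $u=\Phi_t^U\mathbf 1$. The matrix $M=\mathbb E[uu^\top]$ solves

$$\dot M=-HM-MH+b\operatorname{diag}(M),$$

where $\operatorname{diag}$ keeps the diagonal part. This equation preserves the entrywise order. By (3),

$$-HG-GH+b\operatorname{diag}(G)=-2I+b\operatorname{diag}(G)\le0\quad\text{entrywise}.$$

Since $M(0)\le CG$ for some $C$, we have $M(t)\le CG$ for all $t$. So $\mathbb EZ^2$ is bounded in $t$.

By (7), $Z\le e^{-t\min_xU_x}|\Phi_t|$. Dividing (11) by $t$ and letting $t\to\infty$ gives

$$\Gamma\le2\gamma-\min_xU_x .$$

On a vertex-transitive network $U_x=\gamma$ for all $x$, so $\Gamma\le\gamma$. ∎

### B.2 A deterministic inequality

Put $\mathcal E(f)=\langle f,\Delta f\rangle$, $\mathcal H(f)=\langle f,Hf\rangle$ and $\varepsilon=N^{-2}$. For $f>0$ and nonzero $u\ge0$, define

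$$\mathcal N_f(u)=\int_0^\infty\sum_yU_yf_y\,\frac{\sum_xu_x^2\,P_t(x,y)^2}{(P_tu)_y+\varepsilon\|u\|_1}\,dt .$$

This will be the contribution of the noise to our Lyapunov function. It is homogeneous of degree one in $u$. It is also convex in $u$, because each term is a square divided by a positive linear function.

**Lemma B.1.** *If $f>0$ and $\mathcal E(f)\le\mathcal H(f)/20$, then $\mathcal N_f(f)\ge r\,\mathcal H(f)/100$.*

*Proof.* Write $\mathcal H=\mathcal H(f)$.

**Step 1: the denominator.** Let $\bar f$ minimize $\mathcal H(\cdot)$ over all vectors that are entrywise at least $f$. Then $\mathcal H(\bar f)\le\mathcal H$, and optimality gives $H\bar f\ge0$. So $P_t\bar f$ is nonincreasing in $t$, and

$$(P_tf)_y+\varepsilon\|f\|_1\le m_y:=\bar f_y+\varepsilon\|f\|_1 .$$

The identity $GU\mathbf 1=\mathbf 1$ gives $G_{yy}U_y\le1$, so $U_y\le1/r$ by (3). Cauchy–Schwarz gives $f_y^2\le G_{yy}\mathcal H\le r\mathcal H$. Therefore

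$$\Big(\sum_yU_ym_y^2\Big)^{1/2}\le\sqrt{\mathcal H}+\varepsilon N\sqrt{r\mathcal H}\,\sqrt{N/r}\le2\sqrt{\mathcal H}. \tag{12}$$

**Step 2: resistance inside a level set.** For $\tau>0$, let $\Omega=\{f>\tau\}$. Define $q_\tau$ by $q_\tau=1$ outside $\Omega$ and $Hq_\tau=0$ on $\Omega$. The maximum principle gives $0\le q_\tau\le1$.

Put $G^\Omega=(H_{\Omega\Omega})^{-1}$ and $K=-G^\Omega H_{\Omega\Omega^c}$. The matrix $K$ is nonnegative, and $K\mathbf 1=q_\tau$ on $\Omega$. Block inversion gives

$$G_{\Omega\Omega}=G^\Omega+KG_{\Omega^c\Omega^c}K^\top .$$

All entries of $G$ are at most $r$, by (3) and positive definiteness. If $y\in\Omega$ and $U_y>0$, then $G_{yy}=r$, and hence $G^\Omega_{yy}\ge r(1-q_\tau(y)^2)$. Since $P_t\ge e^{-tH_{\Omega\Omega}}$ entrywise on $\Omega\times\Omega$,

$$\int_0^\infty\sum_{x\in\Omega}P_t(x,y)^2\,dt\ge\tfrac12G^\Omega_{yy}\ge\tfrac r2\big(1-q_\tau(y)^2\big).$$

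For $y\notin\Omega$ the last expression is zero. Multiplying by $2\tau$ and integrating, we obtain, whenever $U_y>0$,

$$\int_0^\infty\sum_xf_x^2P_t(x,y)^2\,dt\ge\frac r2\,\omega_y,\qquad \omega_y:=\int_0^\infty2\tau\big(1-q_\tau(y)^2\big)d\tau\in[0,f_y^2]. \tag{13}$$

**Step 3: summing over levels.** Let $\chi=\chi_\tau=\min\{1,(f/\tau-1)_+\}$ and $q=q_\tau$. Since $\chi$ vanishes outside $\Omega$, we have $\langle\chi^2q,Hq\rangle=0$. Expanding edge by edge,

$$\sum_yU_y\chi_y^2q_y^2\le\mathcal H(\chi q)=\langle\chi^2q,Hq\rangle+\sum_{\{x,y\}}a_{xy}q_xq_y(\chi_x-\chi_y)^2\le\mathcal E(\chi).$$

Since $\chi_\tau(y)=1$ for $\tau\le f_y/2$, we have $\int_0^\infty2\tau\chi_\tau(y)^2d\tau\ge f_y^2/4$. For $f_x\ge f_y$, Cauchy–Schwarz gives

$$\int_0^\infty2\tau\big(\chi_\tau(x)-\chi_\tau(y)\big)^2d\tau\le(f_x-f_y)\int_{f_y}^{f_x}\!\int_{z/2}^z\frac2\tau\,d\tau\,dz\le2(f_x-f_y)^2 .$$

Using $1-q^2\ge\chi^2-\chi^2q^2$, we conclude that

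$$\sum_yU_y\omega_y\ge\tfrac14\langle f,Uf\rangle-2\mathcal E(f)\ge\Big(\frac{19}{80}-\frac1{10}\Big)\mathcal H\ge\frac{\mathcal H}8 . \tag{14}$$

**Step 4: conclusion.** Apply (13), the bound $f_y\ge\sqrt{\omega_y}$, Hölder's inequality, and then (12) and (14):

$$\mathcal N_f(f)\ge\frac r2\sum_yU_y\frac{\omega_y^{3/2}}{m_y}\ge\frac r2\,\frac{\big(\sum_yU_y\omega_y\big)^{3/2}}{\big(\sum_yU_ym_y^2\big)^{1/2}}\ge\frac{r\mathcal H}{4\cdot8^{3/2}}\ge\frac{r\mathcal H}{100}.\qquad∎$$

### B.3 The lower bound

Take $r=2000\log N/b$, $\delta=1/40$ and $L=\log(1+N^2)$. Since $N\ge2$, we have $1\le L\le2.5\log N$, and so $br\ge800L$.

**Step 1: the Lyapunov function.** Define $\psi$ on $(-\varepsilon,\infty)$ by

$$\psi(0)=0,\qquad\psi'(z)=1+\frac\delta L\log\frac{1+\varepsilon}{z+\varepsilon}.$$

On $[0,1]$ it satisfies

$$1\le\psi'\le1+\delta,\qquad z\le\psi(z)\le(1+\delta)z,\qquad\psi''(z)=-\frac{\delta}{L(z+\varepsilon)} .$$

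For nonzero $f\ge0$, and with $Y=\sum_xu_x$, put

$$F_f(u)=\langle f,u\rangle+Y\int_0^\infty\sum_yU_yf_y\,\psi\Big(\frac{(P_tu)_y}{Y}\Big)dt .$$

This function is homogeneous of degree one in $u$ and linear in $f$. It is smooth near $\Sigma$, because $P_t$ decays exponentially. With $h=GUf$,

$$\langle f+h,p\rangle\le F_f(p)\le\langle f+(1+\delta)h,p\rangle\qquad(p\in\Sigma). \tag{15}$$

**Step 2: choosing the weights.** We claim that some $f>0$ satisfies

$$\mathbb E_\pi\Big[\frac p{F_f(p)}\Big]=f . \tag{16}$$

For $f\in\Sigma$, we have $F_f(p)\ge\min_xp_x$. Also $\min_xp_x(1)\ge\min_{x,y}\Phi_1(x,y)/|\Phi_1|$, so stationarity and the moment bounds following (7) give $\mathbb E_\pi[1/\min_xp_x]<\infty$.

By dominated convergence, $\mu_f=\mathbb E_\pi[p/F_f(p)]$ is continuous in $f\in\Sigma$. Its entries are positive. Brouwer's theorem, applied to $f\mapsto\mu_f/\|\mu_f\|_1$, gives $f>0$ and $c>0$ with $\mu_f=cf$. Since $\mu_{\alpha f}=\mu_f/\alpha$, the vector $\sqrt c\,f$ satisfies (16).

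Fix this solution. Write $F=F_f$, $\mathcal H=\mathcal H(f)$ and $A=\langle f,Uf\rangle\le\mathcal H$. Since $U\preceq H$, we have $U^{1/2}GU^{1/2}\preceq I$. Therefore

$$\mathcal H(h)=\langle Uh,f\rangle=\langle Uf,GUf\rangle\le A. \tag{17}$$

In particular, $\|f\|_2^2$ and $\|h\|_2^2$ are both at most $\mathcal H/\gamma$. Divide the upper bound in (15) by $F(p)$ and average using (16):

$$1\le\langle f+(1+\delta)h,f\rangle\le(2+\delta)\,\mathcal H/\gamma . \tag{18}$$

**Step 3: the drift.** Fix $p\in\Sigma$ and write $z_y(t)=(P_tp)_y$. The derivative of $Y$ in the direction $-\Delta p=-Hp+Up$ is zero. Hence

$$-\langle\Delta p,\nabla F\rangle=-\langle\Delta f,p\rangle+\int_0^\infty\sum_yU_yf_y\,\psi'(z_y)\big[\dot z_y+(P_tUp)_y\big]dt .$$

The first term in the bracket integrates exactly: $\int_0^\infty\psi'(z_y)\dot z_y\,dt=-\psi(p_y)\le-p_y$. The second contributes at most $(1+\delta)\langle Uh,p\rangle$. Dividing by $F$ and using (16) and (17),

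$$\mathbb E_\pi\Big[\frac{-\langle\Delta p,\nabla F\rangle}F\Big]\le-\mathcal E(f)-A+(1+\delta)A\le-\mathcal E(f)+\delta\mathcal H . \tag{19}$$

**Step 4: the noise.** At $u=p$,

$$\partial_x^2\Big[Y\psi\Big(\frac{(P_tu)_y}Y\Big)\Big]=\psi''(z_y)\,\big(P_t(x,y)-z_y\big)^2 .$$

Use $(P_t(x,y)-z_y)^2\ge\frac12P_t(x,y)^2-z_y^2$ and $z_y^2/(z_y+\varepsilon)\le z_y$. This gives

$$\frac b2\sum_xp_x^2\,\partial_x^2F\le-\frac{b\delta}{4L}\,\mathcal N_f(p)+\frac{b\delta}{2L}\,\|p\|_2^2\,\langle h,p\rangle .$$

By homogeneity, Jensen's inequality and (16),

$$\mathbb E_\pi[\mathcal N_f(p)/F]=\mathbb E_\pi[\mathcal N_f(p/F)]\ge\mathcal N_f(f).$$

Moreover, $\langle h,p\rangle\le F$ by (15), and $\frac b2\mathbb E_\pi\|p\|_2^2=\Gamma$. Since $L\ge1$,

$$\mathbb E_\pi\Big[\frac b{2F}\sum_xp_x^2\,\partial_x^2F\Big]\le-\frac{b\delta}{4L}\,\mathcal N_f(f)+\delta\,\Gamma . \tag{20}$$

**Step 5: conclusion.** Substituting (19) and (20) into (8),

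$$(1+\delta)\Gamma\ge\mathcal E(f)+\frac{b\delta}{4L}\,\mathcal N_f(f)-\delta\mathcal H .$$

The first two terms on the right are nonnegative. Either the first is at least $\mathcal H/20$, or Lemma B.1 and $br\ge800L$ show that the second is. Thus $(1+\delta)\Gamma\ge\mathcal H/40$. By (18),

$$\Gamma\ge\frac{\gamma}{40(1+\delta)(2+\delta)}\ge\frac\gamma{100}.\qquad∎$$

## C Examples

### C.1 Proof of Proposition 4.1

Every Laplacian eigenvalue is at most $1$, so (4) gives $\gamma(r)\ge1/r-1$.

Let $b=\frac12\log N$. The walk $X$ resamples its position uniformly at the times of a rate-one Poisson process. For integer $t$, let $E$ be the event that each interval $[j,j+1)\subset[0,t]$ contains a resampling time. It has probability $(1-e^{-1})^t$. On $E$, the resampling times divide $[0,t]$ into pieces of lengths $T_i\le2$.

Start $X$ uniformly in (7). Conditionally on the resampling times, the expectation over $X$ factors as $\prod_iZ_i$. Each $Z_i$ is an average of $N$ independent lognormal variables with mean $1$ and second moment $e^{bT_i}$. By convexity of the exponential,

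$$\mathbb EZ_i^2=1+\frac{e^{bT_i}-1}N\le1+\frac{T_i}2\cdot\frac{e^{2b}-1}N\le1+\frac{T_i}2 .$$

So (11) gives $\mathbb E\log Z_i\ge-T_i/4$. Restricting (7) to $E$ and applying Jensen's inequality to the resampling times,

$$\mathbb E\log(|\Phi_t|/N)\ge t\log(1-e^{-1})-t/4\ge-t .$$

Hence $\Gamma(b)\le1$. If $C_N=o(\log N)$, then $\gamma(C_N/b)\ge b/C_N-1\to\infty$, which proves the last claim. ∎

### C.2 Proof of (5)

Let $n=N/2$ and $3/n\le r\le1/2$. By symmetry, the grounding takes one value $U_{\rm c}$ on the clique and one value $U_{\rm l}$ on the leaves. At a leaf $x$,

$$r\ge G_{xx}\ge1/H_{xx}=1/(1+U_{\rm l}),$$

so $U_{\rm l}\ge1$.

Eliminating the leaves gives the Laplacian of the clique plus $\alpha I$, where $\alpha=U_{\rm c}+U_{\rm l}/(1+U_{\rm l})\ge1/2$. At a clique vertex,

$$G_{xx}=\frac1{n\alpha}+\frac{1-1/n}{n+\alpha}<\frac3n\le r .$$

So $U_{\rm c}=0$ by (3). Testing $H$ on the indicator of the clique gives $\gamma(r)\le1$. Applying $(v-w)^2+w^2\ge(v^2+w^2)/3$ on each pendant edge gives $\gamma(r)\ge1/3$.

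For $b$ as in (5), both resistances in Theorem 4.1 lie in $[3/n,1/2]$, and (5) follows.

For the comparisons in Sec. 4, a leaf $x$ satisfies $\frac{d}{dt}\mathbb Eu_x^2\ge(b-2)\mathbb Eu_x^2$ and $(\sigma+\Delta)^{-1}_{xx}\ge1/(\sigma+1)$ for $\sigma>0$. Half of the workers are leaves, so the solution of (4) at $r=2/b$ is at least $b/4-1$. ∎

## D Proof of Theorem 5.1

**Lower bound.** Let $\gamma=\gamma(2/b)$. Equation (4) gives $2/b\le1/(N\gamma)+2R$. Since $\Gamma\le\gamma$,

$$\frac{N_{\rm eff}}N\ge\frac b{2N\gamma}\ge1-bR .$$

**Upper bound.** Put $\ell=\log(N\lambda_2/b)$. Since $N_{\rm eff}\le N$, we may assume $\ell>160$. Let $Z_t=|\Phi_t|/N$, which has mean $1$.

*Step 1: reduction to finite time.* By (9), $\Gamma t=-\int\mathbb E\log\|\Phi_tp\|_1\,\pi(dp)$. The integrand is concave in $p$ and invariant under a transitive group, so it is largest at the uniform vector. Hence

$$\Gamma t\ge-\mathbb E\log Z_t\qquad\text{for all }t. \tag{21}$$

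*Step 2: the variance.* Define

$$k(t)=\frac1N\sum_ie^{-2\lambda_it},\qquad K(\alpha)=\int_0^\infty e^{-\alpha t}k(t)\,dt=\frac1N\sum_i\frac1{\alpha+2\lambda_i}.$$

Start (2) from $\mathbf 1$. By transitivity, $m(t)=\mathbb Eu_x(t)^2$ does not depend on $x$, and $\sum_y e^{-t\Delta}(x,y)^2=k(t)$. Duhamel's formula and the Itô isometry give

$$m=1+b\,k*m,\qquad V_b(t):=\operatorname{Var}Z_t=\frac bN\int_0^tm .$$

So $V_b$ is nondecreasing, and whenever $bK(\alpha)<1$,

$$\int_0^\infty e^{-\alpha t}V_b(t)\,dt=\frac b{N\alpha^2(1-bK(\alpha))}. \tag{22}$$

*Step 3: the time scale.* Put $\alpha_0=\lambda_2e^{-\ell/2}$. Let $\alpha\ge\alpha_0$ be the smallest number for which $D:=1-bK(\alpha)\ge96/\ell$. Then $D=\max\{96/\ell,\,1-bK(\alpha_0)\}<1$. Since $K(\alpha_0)\ge R/(1+e^{-\ell/2})$,

$$D\le(1-bR)_++96/\ell . \tag{23}$$

Let $T$ be an independent exponential time of rate $\alpha$. By (22),

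$$v:=\mathbb E(Z_T-1)^2=\frac b{N\alpha D}\le\frac\ell{96}\,e^{-\ell/2}\le e^{-\ell/4}.$$

*Step 4: a higher moment.* Put $\kappa=D/4$, $b'=(1+\kappa)b$ and $\alpha'=(1-\kappa/2)\alpha$. Since $K(\alpha')\le K(\alpha)/(1-\kappa/2)$,

$$b'K(\alpha')\le\frac{(1-D)(1+D/4)}{1-D/8}\le1-\frac D2 .$$

By (22),

$$\alpha\int_0^\infty e^{-\alpha't}V_{b'}(t)\,dt\le\tfrac54\big(\tfrac87\big)^2\cdot2v\le3.3\,v .$$

Monotonicity of $V_{b'}$ then gives $V_{b'}(t)\le3.3\,v\,e^{\alpha t}$.

Nelson's hypercontractivity theorem [24, Ch. 5] states that the Ornstein–Uhlenbeck operator with correlation $(1+\kappa)^{-1/2}$ is a contraction from $L^2$ to $L^{2+\kappa}$. By (7), this operator maps $Z_t-1$ at noise level $b'$ to $Z_t-1$ at noise level $b$. Therefore

$$\mathbb E|Z_T-1|^{2+\kappa}\le\alpha\int_0^\infty e^{-\alpha t}V_{b'}(t)^{1+\kappa/2}dt\le(3.3\,v)^{1+\kappa/2}\le4v\,e^{-\ell D/32}.$$

*Step 5: conclusion.* For $y>-1$, we have $y-\log(1+y)\ge\frac12(y^2-|y|^{2+\kappa})$. Applying this to $y=Z_T-1$ and using (21),

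$$\frac\Gamma\alpha\ge-\mathbb E\log Z_T\ge\frac v2\big(1-4e^{-\ell D/32}\big).$$

Since $\ell D\ge96$, we have $4e^{-\ell D/32}\le1/5$. Hence

$$\frac{N_{\rm eff}}N\le\frac D{1-4e^{-\ell D/32}}\le D+5De^{-\ell D/32}\le D+\frac{59}\ell .$$

Together with (23), this proves the theorem. ∎

## E Proof of Theorem 6.1

The drift in (6) is locally Lipschitz, and its inner product with $w$ is at most $s\|w\|_2^2$. The solution therefore exists for all time.

Let $u(t)=\Phi_tw(0)$ and $y_x=w_x/u_x$. The noise terms and the Itô corrections cancel, leaving

$$\dot y_x=(s-w_x^2)\,y_x+\sum_za_{xz}\frac{u_z}{u_x}(y_z-y_x),\qquad y_x(0)=1 .$$

Put $I(t)=\int_0^t\max_xw_x^2$ and $J(t)=\int_0^t\min_xw_x^2$. The off-diagonal coefficients of this linear system are nonnegative, so comparison gives

$$e^{st-I(t)}u_x(t)\le w_x(t)\le e^{st-J(t)}u_x(t).$$

If $s<\Gamma$, the upper bound and Lemma A.1 prove exponential decay.

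For any $s$, the two bounds give $e^{2J}\dot J\le e^{2st}\|u\|_\infty^2\le e^{2I}\dot I$. Integrating,

$$e^{2J(T)}\le1+2\int_0^Te^{2st}\|u(t)\|_\infty^2\,dt\le e^{2I(T)} .$$

By Lemma A.1, the logarithm of the middle expression, divided by $2T$, converges almost surely to $(s-\Gamma)_+$. ∎
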